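# A Short Proof of the Error Bound for Importance Weighted Transfer of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the finite-sample bound of Tirinzoni, Sessa, Pirotta and Restelli (2018) for Importance Weighted Fitted Q-Iteration. Its proof rests on relative deviation inequalities for unbounded losses. We replace that machinery by one symmetrization with a random threshold, and we quote no learning-theoretic result except Sauer's lemma. The argument recovers every term of the bound, improves the exponent of the estimation error from $3/16$ to $1/4$, and halves the failure probability. It also covers the reuse of one dataset across iterations. We state three assumptions that the original proof uses tacitly, and we show that the published inequality is false if any one of them is deleted.

## 1. Introduction

Experience gathered in one reinforcement learning task can help to solve another, provided that the learner corrects for the difference between the two models. Tirinzoni et al. (2018) build this correction into Fitted Q-Iteration (Ernst et al., 2005) by giving each sample one weight for its reward and one for its transition. Their main theorem (Theorem 3 there) bounds the error of one iteration of the resulting algorithm, IWFQI. It is deduced from a bound for weighted regression (Theorem 2 there). Both results allow the weights to be inexact and unbounded.

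The difficult step of their proof is imported from Cortes et al. (2010), who treat the product of weight and loss as a general unbounded function. That route needs two one-sided relative deviation inequalities and an integration over the unbounded range of the product. The relative deviation inequalities depend in turn on estimates for the binomial distribution (Greenberg & Mohri, 2014; Cortes et al., 2019).

In this paper, we show that none of these steps is needed. The only unbounded factor is the weight, and it is the same for every hypothesis. We therefore leave it untouched and round the *bounded* factor to a sign at a random threshold. Sauer's lemma counts the sign patterns, and Jensen's inequality averages out the threshold and the ghost sample together. One algebraic identity then converts excess risk into the required error bound.

## 2. Preliminaries

We first fix notation and recall the one combinatorial fact that we use. We then describe the tasks and the data.

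**Notation.** We write $\mathbb E$ for expectation, $\widehat{\mathbb E}$ for the average over $N$ i.i.d. samples, and $\|\cdot\|$, $\|\cdot\|_1$ for the $L_2$ and $L_1$ norms under the sampling law. Each sample contains an input $X\sim\mu$. A *weight* is a fixed positive function $\widetilde w$ of a sample with $\mathbb E[\widetilde w^2]<\infty$. We associate with it

$$g(x)=\mathbb E[\widetilde w\mid X=x]-1,\qquad M(\widetilde w)=\sqrt{\mathbb E[\widetilde w^2]}+\sqrt{\widehat{\mathbb E}[\widetilde w^2]}.$$

We set $\operatorname{sgn}(t)=1$ for $t>0$ and $\operatorname{sgn}(t)=-1$ otherwise. As usual, suprema are assumed measurable and empirical minimizers are assumed to exist. Ties are broken arbitrarily.

**Hypothesis space.** Let $\mathcal H$ be a class of functions bounded by $F$. Let $d$ bound the pseudo-dimension of its squared losses, that is, the VC dimension of the sets $\{(x,y,t):|y|\le F,\ (f(x)-y)^2>t\}$, $f\in\mathcal H$. We take $1\le d\le 2N$, the usual range for Sauer's bound, and $\delta\in(0,1)$.

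Sauer's lemma (Sauer, 1972) states that a class of sets of VC dimension at most $d$ has at most $(ne/d)^d$ traces on $n\ge d$ points. Membership of $f(x)$ in a closed interval can be written as $(f(x)-y)^2\le t$. Hence, for any points $x_i$ and closed intervals $I_i$,

$$\#\big\{(\mathbf 1\{f(x_i)\in I_i\})_{i\le n}: f\in\mathcal H\big\}\le (ne/d)^d. \tag{1}$$

Truncating the members of $\mathcal H$ does not increase this dimension, because the preimage of a closed interval under truncation is a closed interval. We put

$$\Pi=\Big(\frac{2Ne}{d}\Big)^d,\qquad \eta=\frac{d\log\frac{2Ne}{d}+\log\frac4\delta}{N},\qquad \theta=2\min\{1,(10\eta)^{1/4}\}.$$

Since $\min\{1,z\}\le z^{3/4}$ and $10^3\le2^{10}$,

$$\theta\le 2^{13/8}\eta^{3/16}. \tag{2}$$

**Markov Decision Process.** The target task has state space $\mathcal S$, finite action set $\mathcal A$, transition kernel $\mathcal P_T$, discount $\gamma\in[0,1)$, and mean reward $R$ bounded by $r_{\max}$. Let $Q_{\max}=r_{\max}/(1-\gamma)$. With $x=(s,a)$, the optimal Bellman operator is

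$$(L^*Q)(x)=R(x)+\gamma\int\max_{a'}Q(s',a')\,\mathcal P_T(ds'|x).$$

Write $\mu(ds,a)=\mu_{\mathcal S}(ds)\pi_b(a|s)$. The one-step concentrability coefficient (Farahmand, 2011) is

$$C_{\rm AE}=\Big(\int\kappa\,d\mu\Big)^{1/2},\qquad \kappa(x)=\sup_{s',a'}\frac1{\pi_b(a'|s')}\frac{d\mathcal P_T(\cdot|x)}{d\mu_{\mathcal S}}(s').$$

A bound that contains an infinite coefficient is vacuous.

**Transfer settings.** The data are i.i.d. tuples $\langle s,a,s',r\rangle$ with $(s,a)\sim\mu$, in which $s'$ and $r$ come from a source task. The ideal weights $w_r(r|x)$ and $w_p(s'|x)$ are the densities of the target reward and transition kernels with respect to those of the source.

## 3. Importance Weights for Transfer

IWFQI receives weights $\widetilde w_r,\widetilde w_p$, whose associated functions we call $g_r,g_p$, and a class $\mathcal H$ bounded by $Q_{\max}$. It first fits a reward model $\widehat R$ by minimizing $\widehat{\mathbb E}[\widetilde w_r\,(f(x)-r)^2]$. Starting from $Q_0=\widehat R$, it then computes

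$$Q_{k+1}\in\arg\min_{f\in\mathcal H}\widehat{\mathbb E}\Big[\widetilde w_p\,\big(f(x)-\widehat R(x)-\gamma\max_{a'}Q_k(s',a')\big)^2\Big].$$

The error of iteration $k$ is $\epsilon_k=L^*Q_k-Q_{k+1}$.

## 4. Theoretical Analysis

We begin with a single regression. All proofs are in the appendices.

**Theorem 1.** *Let the samples be copies of $Z=(X,U)$, with $X\sim\mu$ and $U\sim q(\cdot|X)$. Let $p$ be a target kernel with density $w=dp/dq$, and let $\widetilde w$ be any weight. Suppose that $\mathcal H$ and the label $Y=Y(Z)$ are bounded by $F$, and put $h^*(x)=\mathbb E_p[Y|x]$. If $\widehat h$ minimizes $\widehat{\mathbb E}[\widetilde w\,(f(X)-Y)^2]$ over $\mathcal H$, then with probability at least $1-\delta$,*

$$\|\widehat h-h^*\|\le\inf_{f\in\mathcal H}\|f-h^*\|+F\sqrt{\|g\|_1}+2F\|\widetilde w-w\|+F\theta\sqrt{M(\widetilde w)}.$$

Taking $U=Y$ and using (2) gives Theorem 2 of Tirinzoni et al. (2018), with failure probability $\delta$ in place of $2\delta$.

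For the main theorem we use the following assumptions.

- **(A1)** The sampled rewards satisfy $|r|\le r_{\max}$.
- **(A2)** The reward is fitted over $\overline{\mathcal H}$, the truncations of the members of $\mathcal H$ to $[-r_{\max},r_{\max}]$.
- **(A3)** Either (i) $Q_{k+1}$ is fitted on $N$ samples independent of $(\widehat R,Q_k)$, or (ii) one dataset serves for all fits and $d|\mathcal A|\le 2Ne$.

They are absent from the published statement, but its proof relies on bounded rewards, on $|\widehat R|\le r_{\max}$, and on (A3)(i). It applies the regression theorem to the reward with $F=r_{\max}$ in the bias terms, and it treats the Bellman labels as i.i.d. and bounded by $Q_{\max}$. Case (A3)(ii) goes beyond that argument.

**Theorem 2.** *Assume (A1)–(A3). For each $k\ge0$, with probability at least $1-2\delta$,*

$$\begin{aligned}
\|L^*Q_k-Q_{k+1}\|\le{}& Q_{\max}\sqrt{\|g_p\|_1}+2r_{\max}\sqrt{\|g_r\|_1}\\
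&+2Q_{\max}\|\widetilde w_p-w_p\|+4r_{\max}\|\widetilde w_r-w_r\|\\
&+\inf_{f\in\mathcal H}\|f-(L^*)^{k+1}Q_0\|+2\inf_{f\in\mathcal H}\|f-R\|\\
&+\theta\Big(Q_{\max}\sqrt{M(\widetilde w_p)}+2r_{\max}\sqrt{M(\widetilde w_r)}\Big)\\
&+\sum_{i=0}^{k-1}(\gamma C_{\rm AE})^{i+1}\|\epsilon_{k-i-1}\|,
\end{aligned}$$

*where each $M$ is computed on the sample used in the corresponding fit.*

The *published bound*, Theorem 3 of Tirinzoni et al. (2018), is the same inequality at confidence $1-4\delta$, with the fourth line replaced by

$$2^{13/8}Q_{\max}\Big(\sqrt{M(\widetilde w_p)}+2\sqrt{M(\widetilde w_r)}\Big)\eta^{3/16}.$$

By (2), Theorem 2 implies it.

Appendix B shows that the published bound fails if any one of (A1)–(A3) is deleted. In particular, it fails when the reward is fitted over $\mathcal H$ itself, as in the original pseudocode. In that case it suffices to change one coefficient.

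**Proposition 1.** *Assume (A1) and (A3), and fit $\widehat R$ over $\mathcal H$. With probability at least $1-2\delta$, the published bound holds with $2Q_{\max}\sqrt{\|g_r\|_1}$ in place of $2r_{\max}\sqrt{\|g_r\|_1}$.*

## 5. Related Work

The form of both theorems, and the split into reward error and Bellman error, are due to Tirinzoni et al. (2018). Our Lemma 2 condenses their expansion of the weighted squared loss. The propagation estimate is Farahmand's (2011), and we include its short proof. Handling a reused dataset by uniformity over the previous iterate follows Munos & Szepesvári (2008). We know of no other proof of the IWFQI bound.

Panchenko (2003) used Jensen's inequality to pass from a double sample to self-normalized deviations, and our Lemma 1 follows that idea. His bound for VC-subgraph classes goes through chaining and packing numbers, which we avoid. Baraud (2016) bounded expected suprema by applying Sauer's lemma to each level of a bounded class and integrating over the levels. The Gaussian averaging in Lemma 1 is the standard method of mixtures (see de la Peña et al., 2007).

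The closest recent work is that of Portier (2026), who combines Jensen's inequality with a subgraph representation. He obtains relative deviation inequalities for sets and bounded functions without binomial estimates. His normalization depends on the hypothesis, and the proof uses a dedicated convexity lemma and treats the two tails separately. Inserting it into the original argument would still leave the passage to unbounded losses. Our normalization depends on the weights alone, so Cauchy–Schwarz handles both tails and the unbounded weights at once.

## 6. Conclusions

We derived the error bound for IWFQI from Sauer's lemma, one symmetrization and one identity. Rounding the loss before multiplying it by the weight shortens the argument, improves the rate, and accommodates a reused dataset. As in the original analysis, the weights are fixed functions. Weights fitted on the very sample that they reweight are not covered.

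## A. Proofs of Theorems

**Lemma 1.** *Let $\tau$ be a random variable, and suppose that every $u$ in a class $\mathcal U$ is an average $u(z)=\mathbb E_\tau[u_\tau(z)]$ with $|u_\tau|\le c$. Suppose that, for each value of $\tau$, the functions $u_\tau$ have at most $K$ distinct restrictions to any $2N$ points. Then, with probability at least $1-\delta$,*

$$\sup_{u\in\mathcal U}\big|(\mathbb E-\widehat{\mathbb E})[\widetilde wu]\big|\le c\,M(\widetilde w)\sqrt{\frac{32}{15}\cdot\frac{\log(4K/\delta)}N}.$$

*Proof.* Scale so that $c=1$. Take the sample $(Z_i)$, a copy $(Z_i')$ and $\tau$ independent, and let $\mathbb E'$ integrate over $(Z'_i)$ and $\tau$. Define

$$D_i(u)=(\widetilde wu_\tau)(Z_i')-(\widetilde wu_\tau)(Z_i),\qquad W^2=\sum_i\big(\widetilde w(Z_i')+\widetilde w(Z_i)\big)^2,\qquad \Lambda=\sup_u\frac{|\sum_iD_i(u)|}{W}.$$

Minkowski's inequality gives $\mathbb E'[W^2]\le NM(\widetilde w)^2$. By Cauchy–Schwarz,

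$$N\big|(\mathbb E-\widehat{\mathbb E})[\widetilde wu]\big|=\Big|\mathbb E'\sum_iD_i(u)\Big|\le\mathbb E'[W\Lambda]\le M(\widetilde w)\sqrt{N\,\mathbb E'[\Lambda^2]}. \tag{3}$$

Exchanging $Z_i$ and $Z_i'$ negates $D_i$ and preserves both $W$ and the joint law. So the law of $\Lambda$ is unchanged when the $D_i$ are multiplied by independent uniform signs $\sigma_i$. Given both samples and $\tau$, there are at most $K$ vectors $b=D(u)/W$, each of Euclidean norm at most $1$. For each of them, with $\xi$ standard normal, the inequality $\cosh t\le e^{t^2/2}$ gives

$$\mathbb E_\sigma\, e^{\frac{15}{32}\langle\sigma,b\rangle^2}=\mathbb E_\xi\mathbb E_\sigma\, e^{\sqrt{15/16}\,\xi\langle\sigma,b\rangle}\le\mathbb E_\xi\, e^{\frac{15}{32}\xi^2}=4.$$

Summing over these vectors and using Jensen's inequality,

$$\mathbb E\,e^{\frac{15}{32}\mathbb E'[\Lambda^2]}\le\mathbb E\,e^{\frac{15}{32}\Lambda^2}\le4K.$$

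By Markov's inequality, $\mathbb E'[\Lambda^2]\le\frac{32}{15}\log(4K/\delta)$ with probability at least $1-\delta$. Substitute this into (3). ∎

In the setting of Theorem 1, write $\ell_f=(f(X)-Y)^2$ and $\mathcal E(h,f)=\mathbb E[\widetilde w(\ell_h-\ell_f)]$. This expectation is over a new sample, with $h$, $f$ and the label function held fixed.

**Lemma 2.** *If $|h|,|f|\le F$, $|Y|\le G$, and $\mathcal E(h,f)\le\Delta$ with $\Delta\ge0$, then*

$$\|h-h^*\|\le\|f-h^*\|+F\sqrt{\|g\|_1}+2G\|\widetilde w-w\|+\sqrt\Delta.$$

*Proof.* Let $\alpha=\|h-h^*\|$ and $\beta=\|f-h^*\|$. Splitting $\widetilde w=w+(\widetilde w-w)$ gives

$$\mathcal E(h,f)=\|h-h^*\|^2-\|f-h^*\|^2+\mathbb E[g\,(h^2-f^2)]-2\,\mathbb E[(\widetilde w-w)Y(h-f)]. \tag{4}$$

We have $|h^2-f^2|\le F^2$ and $\|h-f\|\le\alpha+\beta$. Hence, by Cauchy–Schwarz,

$$(\alpha+\beta)\big(\alpha-\beta-2G\|\widetilde w-w\|\big)\le F^2\|g\|_1+\Delta.$$

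The second factor is at most the first, so it is at most $\sqrt{F^2\|g\|_1+\Delta}\le F\sqrt{\|g\|_1}+\sqrt\Delta$. ∎

**Proof of Theorem 1.** For $\tau$ uniform on $[0,4F^2]$,

$$\ell_f-2F^2=\mathbb E_\tau\big[2F^2\operatorname{sgn}(\ell_f-\tau)\big].$$

By (1), Lemma 1 applies to these functions with $c=2F^2$ and $K=\Pi$. Since $\widehat{\mathbb E}[\widetilde w(\ell_{\widehat h}-\ell_f)]\le0$, the excess $\mathcal E(\widehat h,f)$ is at most twice the bound of that lemma, namely $4F^2M(\widetilde w)\sqrt{32\eta/15}$. It is also at most $4F^2\mathbb E[\widetilde w]\le4F^2M(\widetilde w)$. Thus, with probability at least $1-\delta$,

$$\mathcal E(\widehat h,f)\le F^2\theta^2M(\widetilde w)\quad\text{for all }f\in\mathcal H. \tag{5}$$

Apply Lemma 2 with $G=F$ and take the infimum over $f$. ∎

**Proof of Theorem 2.** Rescale so that $Q_{\max}=1$ and $r_{\max}=1-\gamma$.

*Reward.* Apply Theorem 1 to $\overline{\mathcal H}$ with $F=r_{\max}$. Truncation does not increase the distance to $R$, so with probability at least $1-\delta$,

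$$\|\widehat R-R\|\le\inf_{f\in\mathcal H}\|f-R\|+r_{\max}\Big(\sqrt{\|g_r\|_1}+2\|\widetilde w_r-w_r\|+\theta\sqrt{M(\widetilde w_r)}\Big). \tag{6}$$

*Bellman step.* The label $Y=\widehat R(x)+\gamma\max_{a'}Q_k(s',a')$ is bounded by $1$, and its target regression function is $h^*=L^*Q_k+\widehat R-R$. Under (A3)(i), apply Theorem 1 with $U=s'$, conditionally on $(\widehat R,Q_k)$. The last step below gives the same conclusion under (A3)(ii). Replacing $h^*$ by $L^*Q_k$ on both sides, we obtain with probability at least $1-\delta$

$$\|\epsilon_k\|\le\inf_{f\in\mathcal H}\|f-L^*Q_k\|+2\|\widehat R-R\|+\sqrt{\|g_p\|_1}+2\|\widetilde w_p-w_p\|+\theta\sqrt{M(\widetilde w_p)}. \tag{7}$$

*Propagation.* For bounded $Q,Q'$, Jensen's inequality and the definition of $\kappa$ give

$$|L^*Q-L^*Q'|^2(x)\le\gamma^2\int\sum_{a'}|Q-Q'|^2(s',a')\,\mathcal P_T(ds'|x)\le\gamma^2\kappa(x)\|Q-Q'\|^2.$$

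So $L^*$ is $\gamma C_{\rm AE}$-Lipschitz, and telescoping yields

$$\|(L^*)^{k+1}Q_0-L^*Q_k\|\le\sum_{i=0}^{k-1}\|(L^*)^{i+2}Q_{k-i-1}-(L^*)^{i+1}Q_{k-i}\|\le\sum_{i=0}^{k-1}(\gamma C_{\rm AE})^{i+1}\|\epsilon_{k-i-1}\|. \tag{8}$$

Inserting (6) and (8) into (7) gives the stated bound.

*One dataset.* Under (A3)(ii) the label function depends on the data. Lemma 2 is deterministic, so it suffices to prove (5) uniformly over the possible labels $Y=\rho(x)+\gamma V(s')$. Here $\rho\in\overline{\mathcal H}$ and $V=\max_{a'}Q(\cdot,a')$, with $Q\in\mathcal H$ (or $Q\in\overline{\mathcal H}$ if $k=0$). Up to a term that does not involve $f$, the loss equals

$$u=\ell_f-Y^2-\frac12=\frac52\Big[\frac15\,(2f^2-1)-\frac{4(1-\gamma)}5\,f\cdot\frac{\rho}{1-\gamma}-\frac{4\gamma}5\,f\cdot V\Big]. \tag{9}$$

Each factor $\phi\in\{2f^2-1,\ f,\ \rho/(1-\gamma),\ V\}$ lies in $[-1,1]$, so it is the mean of $\operatorname{sgn}(\phi-t)$ for $t$ uniform on $[-1,1]$. Let $\tau$ select one of the three terms, with probabilities $\frac15,\frac{4(1-\gamma)}5,\frac{4\gamma}5$, and an independent threshold for each of its factors. Let $u_\tau$ be $\frac52$ times the product of the rounded factors, with the sign of that term. Then $u=\mathbb E_\tau[u_\tau]$.

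By (1), each rounded factor other than $V$ has at most $\Pi$ patterns on $2N$ points. The pattern of $V$ is determined by that of $Q$ on $2N|\mathcal A|$ points, which leaves at most $(2N|\mathcal A|e/d)^d\le\Pi^2$ possibilities. Lemma 1 therefore applies with $c=\frac52$ and $K=\Pi^3$. With probability at least $1-\delta$, for all $f\in\mathcal H$,

$$\mathcal E(Q_{k+1},f)\le5M(\widetilde w_p)\sqrt{\tfrac{32}{15}\cdot3\eta}=4M(\widetilde w_p)\sqrt{10\eta}.$$

Together with the trivial bound $4M(\widetilde w_p)$, this is (5). ∎

## B. Additional Details on the Assumptions

Nothing in this appendix is needed for Theorems 1 and 2.

### B.1. Counterexamples

In each example the source equals the target, $k=0$, $d\le2$, $\delta=1/8$ and $N\to\infty$, so the estimation term vanishes. The weights equal $1$ unless stated otherwise. Two of the three assumptions hold, and the published bound fails with probability tending to one.

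**Without (A1).** Take one state, one action, $\gamma=\frac12$, $r_{\max}=1$ and $\mathcal H=\{0,\frac12,1\}$. The reward is $1-N^2$ with probability $N^{-2}$ and $1$ otherwise, so $R=0$. With probability at least $1-1/N$, all sampled rewards equal $1$. Then $Q_0=Q_1=1$ and $L^*Q_0=\frac12$. The error is $\frac12$, while the bound tends to $0$.

**Without (A2).** Take $\mathcal S=\{0,1\}$ with $\mu$ uniform, one action, $\gamma=0.9$ and $r_{\max}=0.1$. All rewards are $0$ and all transitions lead to state $0$. Let $\mathcal H=\{\mathbf 1_{\{1\}},\ 0.1\cdot\mathbf 1_{\{0\}}\}$, and let $\widetilde w_r=10^{-3}$ at state $1$. With probability tending to one, $\widehat R=Q_1=\mathbf 1_{\{1\}}$ and $L^*Q_0=0$. The error is $1/\sqrt2$, while the bound is at most $(0.2+0.4+0.1+0.2)/\sqrt2+o(1)$.

**Without (A3).** Use one dataset, with $\gamma=\frac12$, $r_{\max}=1$ and zero rewards. Let $|\mathcal S|=N^2$, and let $\mathcal A$ consist of all subsets of $\mathcal S$. States, actions and next states are independent and uniform. Let $\mathcal H$ consist of the constant $\frac12$ and the functions $f_J(s,a)=\mathbf 1\{a=J,\ s\in J\}$ for $J\subseteq\mathcal S$. This class has at most $n+2$ restrictions to $n$ points, so $d\le2$.

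Let $J$ be the set of sampled next states. With probability tending to one, no sampled action equals $J$, so $\widehat R=f_J$ is an empirical minimizer. For this choice all Bellman labels equal $\frac12$. Hence $Q_1=\frac12$, whereas $0\le L^*Q_0\le1/(2N)$. The error tends to $\frac12$, while the bound tends to $0$ because $f_\emptyset=0$ lies in $\mathcal H$.

### B.2. Proof of Proposition 1

Take $Q_{\max}=1$ and put $\vartheta=2^{13/8}\eta^{3/16}$. Either weight satisfies $M(\widetilde w)\ge\mathbb E[\widetilde w]\ge1-\|g\|_1$. If $\vartheta\ge\frac23$, this gives $\sqrt{\|g\|_1}+\vartheta\sqrt{M(\widetilde w)}\ge\frac23$ for both weights, and the claimed bound is at least $2\ge\|\epsilon_k\|$. So assume $\vartheta<\frac23$.

For the reward, use (5) and Lemma 2 with $F=1$ and $G=r_{\max}$. With probability at least $1-\delta$,

$$\varrho:=\|\widehat R-R\|\le\inf_{f\in\mathcal H}\|f-R\|+\sqrt{\|g_r\|_1}+2r_{\max}\|\widetilde w_r-w_r\|+\vartheta\sqrt{M(\widetilde w_r)}. \tag{10}$$

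For the Bellman step, Lemma 1 now applies with $c=\frac92$ and $K=\Pi^3$. Under (A3)(i), this is because the losses lie in $[0,9]$. Under (A3)(ii), write (9) as $\frac12(2f^2-1)-2f\rho-2\gamma fV$, and select the terms with probabilities proportional to $\frac12,2,2\gamma$. Thus, with probability at least $1-\delta$, for all $f\in\mathcal H$,

$$\mathcal E(Q_{k+1},f)\le23M(\widetilde w_p)\sqrt\eta=\big(23^3\vartheta^2/2^{13}\big)^{1/3}\,\vartheta^2M(\widetilde w_p)\le\vartheta^2M(\widetilde w_p)=:\Delta.$$

Put $\Gamma=\sqrt{\|g_p\|_1}$, $\omega=\|\widetilde w_p-w_p\|$ and $m=\omega+\varrho$. Let $\psi$ be $\widehat R$ minus its truncation to $[-r_{\max},r_{\max}]$. Then $|Y-\psi|\le1$ and $|\psi|\le\min\{1,|\widehat R-R|\}$. Jensen's inequality gives $\|g_p\|\le\omega$, so

$$\mathbb E|g_p\psi|\le\min\{\Gamma^2,\omega\varrho\}\le\Gamma\sqrt{\omega\varrho}\le\Gamma m/2.$$

Let $\alpha=\|Q_{k+1}-L^*Q_k\|$ and $\beta=\|f-L^*Q_k\|$. Substituting $h=Q_{k+1}$, $h^*=L^*Q_k+(\widehat R-R)$ and $Y=(Y-\psi)+\psi$ into (4) gives

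$$(\alpha+\beta)(\alpha-\beta-2m)\le\Delta+\Gamma^2+4\,\mathbb E|g_p\psi|\le\Delta+\Gamma^2+2\Gamma m.$$

If $\alpha-\beta-2m$ exceeded $\Gamma+\sqrt\Delta$, the left side would exceed $(\Gamma+\sqrt\Delta+2m)(\Gamma+\sqrt\Delta)$, which is at least the right side. Therefore

$$\alpha\le\beta+2\varrho+2\omega+\Gamma+\sqrt\Delta.$$

Take the infimum over $f$ and insert (8) and (10). ∎
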